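# Confidence Region Tuning for Variable Selection in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive LASSO can be tuned by choosing the point of smallest penalty in a $1-\alpha$ confidence region. Gunes and Bondell (2012) proved that, for a fixed number $p$ of coefficients, this selects the true model consistently if $\alpha\to0$ and $\log\alpha=o(n)$. We treat all $p=o(n)$ in canonical generalized linear models with a bounded response, well-conditioned sub-Gaussian predictors, and a coefficient vector of bounded norm whose nonzero entries are not too small. We bound the probability of correct selection from both sides by a chi-square law shifted by an explicit multiple of $p^2/n$. The multiple depends on whether the region is likelihood-based or Wald-based.

Under these conditions, both regions give consistent selection if $\log(1/\alpha)\gg 1+p^3/n^2$. In logistic regression with normal predictors and $p\gg n^{2/3}$, the likelihood-based region needs $\log(1/\alpha)$ to be at least of order $p^3/n^2$, and we find the critical constant. The Wald-based region is then consistent even at a fixed level. A Bartlett-type correction calibrates the likelihood-based region exactly in the limit for $p=o(n^{3/4})$, and an enlarged version is valid for all $p=o(n)$. For well-conditioned linear models with four error moments and sufficient signal, consistency extends to $p$ proportional to $n$.

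**Keywords:** Adaptive LASSO, Bartlett correction, Confidence region, Diverging dimension, Tuning parameter, Variable selection

## 1 Introduction

Penalized regression methods such as the adaptive LASSO (Zou, 2006) select variables by setting coefficients to zero, and the selected model depends on a tuning parameter. Information criteria are the usual way to choose it. Versions that remain consistent as the dimension grows were given by Wang et al. (2009), Fan and Tang (2013), and Hui et al. (2015).

Gunes and Bondell (2012) replaced the tuning parameter by a confidence level. Their estimator minimizes the adaptive LASSO penalty over a $1-\alpha_n$ confidence region. Their main theorem states that, for fixed $p$, selection is consistent whenever
$$\alpha_n\to0\quad\text{and}\quad n^{-1}\log\alpha_n\to0, \tag{1}$$
whether the region is built from the likelihood ratio or from the Wald statistic.

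Rojas et al. (2014) studied a similar constrained estimator for linear regression of fixed dimension, where a diverging threshold is also necessary. Bondell and Reich (2012) developed a version based on credible regions. The closest result we know in growing dimension is due to Zhang and Bondell (2018). It concerns linear models with $p=o(n/\log n)$ and a credible region whose threshold has order $p\log n$, far above any conventional chi-square quantile.

A simple example shows what changes outside the linear model. Take logistic regression with normal predictors, none of them relevant, and use a 95% region. For fixed $p$, the null model is chosen with limiting probability at least 95%. Our results show that the likelihood-based region chooses it with limiting probability 90% if $p\sim n^{2/3}$, 42% if $p\sim3n^{2/3}$, and zero if $n^{2/3}\ll p\ll n$. For the Wald-based region, the limit rises to one over the same range.

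Our main theorem describes the selection probability for every $p=o(n)$. It covers canonical models with a bounded response, well-conditioned sub-Gaussian predictors, a bounded coefficient norm, and a lower bound on the signal. In this class, the first condition in (1) can be replaced by
$$\frac{\log(1/\alpha_n)}{1+p^3/n^2}\to\infty,$$
and the order $1+p^3/n^2$ cannot be lowered in general. For a bounded number of comparable nonzero coefficients, the signal requirement at these levels is also of the best possible order.

The exponent $2/3$ is familiar from work on Wilks' theorem; see Portnoy (1988), He et al. (2021) and, for logistic regression with normal design, Chardon et al. (2026). Fan et al. (2019) and Sur et al. (2019) studied the failure of classical logistic $p$-values in large dimension, and Naumov et al. (2026) bounded the coverage error of likelihood ratio regions with a skewness correction. We do not claim this boundary as new. Selection requires the sign and size of the discrepancy beyond the boundary, for both statistics, after minimization over the true model. Our constant for the likelihood ratio is the leading part of the Bartlett term of Cordeiro (1983). We prove that it gives the actual shift of the statistic throughout $p=o(n)$.

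Section 2 defines the method and Section 3 gives the selection theory. Section 4 specializes to logistic regression, Section 5 corrects the threshold, and Section 6 is a discussion. Proofs are in the Appendix.

## 2 Tuning via Confidence Regions

### 2.1 The approach

Let $X$ be the $n\times p$ design matrix with rows $x_i^T$. Its first column is an unpenalized intercept, which is counted in $p$. Let $\beta^0$ be the true coefficient vector and $\hat\beta$ the unpenalized estimator. For a convex function $H$ and a threshold $C$, let $\tilde\beta$ be any solution of
$$\min_\beta\ \sum_{j=2}^p\frac{|\beta_j|}{|\hat\beta_j|}\quad\text{subject to}\quad H(\beta)\le C. \tag{2}$$
A coordinate $j\ge2$ with $\hat\beta_j=0$ is held at zero. Write
$$A=\{1\}\cup\{j:\beta_j^0\ne0\},\qquad A_n=\{1\}\cup\{j:\tilde\beta_j\neq0\},\qquad q=|A|<p.$$
Put $A'=A\setminus\{1\}$ and $\beta_{\min}=\min_{j\in A'}|\beta_j^0|$. Selection is *consistent* if $P(A_n=A)\to1$.

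The true model can be selected only if it meets the region. The central statistic is therefore
$$T=\inf\{H(\beta):\beta_{A^c}=0\}.$$

### 2.2 Generalized Linear Models

Suppose the pairs $(x_i,y_i)$ are i.i.d. Given $x$, the response has density $\exp\{y\eta-b(\eta)\}$ with respect to a fixed measure, where $\eta=x^T\beta^0$. Let $\ell$ be the log-likelihood, $\hat\beta$ the MLE, and $J(\beta)=\sum_ib''(x_i^T\beta)x_ix_i^T$. The likelihood-based and Wald-based regions use
$$H_L(\beta)=2\{\ell(\hat\beta)-\ell(\beta)\},\qquad H_W(\beta)=(\beta-\hat\beta)^TJ(\hat\beta)(\beta-\hat\beta).$$
In both cases $C=\chi^2_{p,\alpha_n}$, the upper $\alpha_n$ quantile of $\chi_p^2$.

### 2.3 Linear Models

For $Y=X\beta^0+\varepsilon$, let $\hat\beta$ be the least squares estimator and $s^2$ the residual mean square. The region uses
$$H(\beta)=\|X(\beta-\hat\beta)\|^2/s^2,\qquad C=pF_{\alpha_n}, \tag{3}$$
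where $F_{\alpha_n}$ is the upper $\alpha_n$ quantile of the $F_{p,n-p}$ distribution.

## 3 Asymptotic Selection Theory

Let $\Psi_k$ be the $\chi^2_k$ distribution function, and put
$$\nu_n=\log(1/\alpha_n),\qquad \rho=p^2/n.$$
The law of $x$, the vector $\beta^0$, and the dimensions $p$ and $q$ may depend on $n$. The function $b$ and the constant $K$ do not.

**(A1)** The response family is nondegenerate with bounded support, as in logistic or binomial regression, or it is normal with unit variance.

**(A2)** $p=o(n)$ and $\|\beta^0\|\le K$. For every unit vector $u$, $E(u^Tx)^2\ge1/K$ and $E\exp\{(u^Tx)^2/K^2\}\le2$.

**(A3)** $\alpha_n\le1/2$ and, if $A'$ is nonempty,
$$(\log p+\rho)\sum_{j\in A'}(\beta_j^0)^{-2}=o(n),\qquad q+\sqrt{p\nu_n}+\nu_n=o(n\beta_{\min}^2).$$

If the nonzero coefficients are fixed in number and value, the display in (A3) follows from $p=o(n)$ and the second condition of (1).

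Let $\Omega=E\{b''(\eta)xx^T\}$ and $\lambda(x)=x^T\Omega^{-1}x/p$. Define
$$a=E\{b^{(4)}(\eta)\lambda(x)^2\},\qquad m=E\{b'''(\eta)\lambda(x)x\},$$
$$d=m^T\Omega^{-1}m,\qquad d_A=m_A^T(\Omega_{AA})^{-1}m_A.$$
The two regions have the constants
$$\kappa_L=\frac{d-a}{4},\qquad\kappa_W=\frac{2a-d-d_A}{4}. \tag{4}$$
These may depend on $n$, and they are bounded under (A1) and (A2).

**Theorem 1.** *Selection Probability for Likelihood-Based and Wald-Based Regions: Assume (A1)–(A3). Use either region, and let $\kappa$ be its constant in (4). For every $\delta>0$,*
$$\Psi_{p-q}\{\chi^2_{p,\alpha_n}-(\kappa+\delta)\rho\}-o(1)\le P(A_n=A)\le\Psi_{p-q}\{\chi^2_{p,\alpha_n}-(\kappa-\delta)\rho\}+o(1). \tag{5}$$
*In particular:*

*(a) If $\nu_n/(1+p^3/n^2)\to\infty$, selection is consistent.*

*(b) If $p=O(n^{2/3})$, then $P(A_n=A)=\Psi_{p-q}(\chi^2_{p,\alpha_n}-\kappa\rho)+o(1)$. If also $q=O(\sqrt p)$, selection is consistent if and only if $\alpha_n\to0$.*

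*(c) Suppose $p/n^{2/3}\to\infty$. If $\limsup\kappa<0$, selection is consistent, even at a fixed level. If $\liminf\kappa>0$, put*
$$\nu_n^*=\frac{\kappa^2p^3}{4n^2}.$$
*Then $P(A_n=A)\to1$ if $\liminf\nu_n/\nu_n^*>1$, and $P(A_n=A)\to0$ if $\limsup\nu_n/\nu_n^*<1$.*

The failure in (c) is not caused by weak signals. It occurs because the region contains no vector supported on $A$. The opposite failure, in which the region is too large, shows that the main term of (A3) is needed.

**Proposition 1.** *Assume (A1), (A2) and $\nu_n/(1+p^3/n^2)\to\infty$. There is $c_0>0$ such that, for either region,*
$$n\sum_{j\ge2}(\beta_j^0)^2\le c_0(\sqrt{p\nu_n}+\nu_n)\quad\text{implies}\quad P(A_n=\{1\})\to1.$$

Take the levels in Theorem 1(a) and a bounded number of nonzero slopes of comparable size. Selection is then consistent if $n\beta_{\min}^2/(\sqrt{p\nu_n}+\nu_n)\to\infty$, and it fails if this ratio stays below a small constant.

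In linear models no restriction involving $p^3/n^2$ arises.

**Theorem 2.** *Selection Consistency for Linear Models: Let $X$ be deterministic, with the eigenvalues of $X^TX/n$ in $[1/K,K]$ and $p\le(1-1/K)n$. Let the errors be i.i.d. from a fixed law with mean zero, positive variance and finite fourth moment. Assume (1) and, if $A'$ is nonempty,*
$$\sqrt p\sum_{j\in A'}(\beta_j^0)^{-2}=o(n),\qquad q+\sqrt{p\nu_n}+\nu_n=o(n\beta_{\min}^2).$$
*Then selection with the region (3) is consistent.*

For comparison, the conditions of Zhang and Bondell (2018) include $\sum_{j\in A'}(\beta_j^0)^{-2}=O\{n/(p\sqrt{\log n})\}$. They use squared weights and assume only two error moments.

For fixed $p$, the exponential family structure is unnecessary. The next result covers regular concave likelihoods, Wald statistics with a consistent covariance estimate, and the region (3) when $X^TX/n$ has a positive definite limit.

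**Theorem 3.** *Selection Probability in Fixed Dimension: Fix $p$ and $\beta^0$. Let $H$ be convex with minimum zero at $\hat\beta$, and let $\sqrt n(\hat\beta-\beta^0)\to_dN(0,\Omega^{-1})$ for some positive definite $\Omega$. Suppose that $H$ is twice continuously differentiable near $\beta^0$ and that, for every $\delta_n\to0$,*
$$\sup_{\|\beta-\beta^0\|\le\delta_n}\|\nabla^2H(\beta)/(2n)-\Omega\|\to_P0.$$
*For deterministic thresholds $0\le C_n=o(n)$,*
$$P(A_n=A)=\Psi_{p-q}(C_n)+o(1).$$
*Hence selection is consistent if and only if $C_n\to\infty$.*

## 4 Logistic Regression

For logistic regression with normal predictors, the two constants have opposite signs.

**Theorem 4.** *Opposite Shifts of the Two Regions: Let $b(\eta)=\log(1+e^\eta)$, let the predictors other than the intercept be jointly normal, and assume (A2). Write $\sigma_\eta^2=\operatorname{Var}(x^T\beta^0)$. As $p\to\infty$,*
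$$\kappa_L\ge\frac1{2+\sigma_\eta^2}-o(1),\qquad\kappa_W=-2\kappa_L+o(1).$$
*If all slopes are zero, then $\kappa_L\to1/2$ and $\kappa_W\to-1$, whatever the intercept.*

This gives the exact range, within $p=o(n)$, over which the theorem of Gunes and Bondell remains true for this model.

**Corollary 1.** *Consider the model of Theorem 4 under (A2), with nonzero coefficients that are fixed in number and value. The Wald-based region is consistent for every sequence of levels satisfying (1). The likelihood-based region has this property if and only if $p=O(n^{2/3})$.*

When all slopes are zero and $p/n^{2/3}\to c>0$, Theorem 1(b) gives the limit $\Phi(z_\alpha-\kappa c^{3/2}/\sqrt2)$, where $z_\alpha$ is the upper normal quantile. Table 1 evaluates this formula.

**Table 1:** Limiting probability of selecting the null model when it is true, for $\alpha=0.05$.

| $\lim p/n^{2/3}$ | 1 | 2 | 3 | 4 |
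|---|---|---|---|---|
| Likelihood-based | 0.90 | 0.74 | 0.42 | 0.12 |
| Wald-based | 0.99 | 1.00 | 1.00 | 1.00 |

## 5 A Corrected Threshold

The shift of the likelihood-based region can be estimated from the full fit. Let
$$\hat z_i=x_i^TJ(\hat\beta)^{-1}x_i,\qquad \hat u=\sum_ib'''(x_i^T\hat\beta)\hat z_ix_i,$$
$$\hat B=\frac14\Big\{\hat u^TJ(\hat\beta)^{-1}\hat u-\sum_ib^{(4)}(x_i^T\hat\beta)\hat z_i^2\Big\}.$$

**Theorem 5.** *Selection with the Corrected Threshold: Assume (A1)–(A3). Use $H_L$ with $C=\chi^2_{p,\alpha_n}+\hat B+\gamma p^2/n$, where $\gamma\ge0$ is fixed.*

*(a) If $\gamma=0$ and $p=o(n^{3/4})$, the region covers $\beta^0$ with probability $1-\alpha_n+o(1)$, and $P(A_n=A)=\Psi_{p-q}(\chi^2_{p,\alpha_n})+o(1)$.*

*(b) If $\gamma>0$, then for every $p=o(n)$ both the coverage probability and $P(A_n=A)$ are at least $1-\alpha_n-o(1)$.*

*In either case, selection is consistent whenever $\alpha_n\to0$.*

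Only the threshold has changed, so the estimator is still a point on the usual adaptive LASSO path.

## 6 Discussion

Under (A1)–(A3), the selection probability is essentially the probability that the region meets the true model. The two standard regions are interchangeable for fixed $p$, but can give opposite results once $p\gg n^{2/3}$. This matters for the suggestion of Gunes and Bondell (2012) to screen first and tune afterwards, because the customary screening size $n/\log n$ (Fan and Lv, 2008) lies in that range. Our results apply to the retained variables if screening uses an independent sample and keeps all of $A$.

Several cases remain open. Condition (A1) excludes Poisson regression, and Theorem 1 does not cover $p$ proportional to $n$. Part (c) gives no critical level when $\kappa\to0$. We have shown the signal requirement to be sharp only for a bounded number of comparable slopes. All results are asymptotic, and we report no simulations.

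## Appendix

We write $\lesssim$ for inequality up to a constant independent of $n$. The following chi-square facts are used.

- $P(\chi_p^2\ge p+2\sqrt{pt}+2t)\le e^{-t}$ and $P(\chi^2_p\le p-2\sqrt{pt})\le e^{-t}$ for $t>0$ (Laurent and Massart, 2000).
- $P(\chi_p^2\ge p+t)\ge c_1\exp\{-c_2\min(t,t^2/p)\}$ for $t>0$ and universal $c_1,c_2>0$ (Zhang and Zhou, 2020). Hence $\chi^2_{p,\alpha}-p\gtrsim\sqrt{p\nu}+\nu$ when $\nu=\log(1/\alpha)$ is large.
- $\chi^2_{p,\alpha}-p\sim2\sqrt{p\nu}$ if $\nu\to\infty$ and $\nu=o(p)$, by Cramér's moderate deviation theorem.
- $\sup_{k\ge1}\sup_t\{\Psi_k(t+\delta\sqrt k)-\Psi_k(t)\}\to0$ as $\delta\to0$.

### A.1 A deterministic lemma

The event $A_n=A$ always implies $T\le C$. If $A=\{1\}$ and the infimum $T$ is attained, the two are equivalent. For $q\ge2$ we adapt the primal-dual witness argument (Wainwright, 2009) to the constrained problem. Put $w_1=0$ and $w_j=1/|\hat\beta_j|$ for $j\ge2$. Let $\beta^*$ minimize $H$ on $\{\beta_{A^c}=0\}$.

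**Lemma 1.** *Let $H$ be convex, with $2n\omega_0I\preceq\nabla^2H\preceq2n\omega_1I$ on the ball of radius $\delta_0$ about $\beta^0$. Let $q\geq2$, $D=C-T>0$ and $R=\{D/(n\omega_0)\}^{1/2}$. Suppose $w_A$ is finite and*
$$\|\beta^*-\beta^0\|+R<\min(\delta_0,\beta_{\min}), \tag{6}$$
$$\|w_A\|\max_{k\notin A}|\hat\beta_k|\,\{\|\nabla H(\beta^*)\|_\infty+2n\omega_1R\}<2n\omega_0R. \tag{7}$$
*Then every solution of (2) has $A_n=A$.*

*Proof.* By strong convexity, the set $\mathcal F=\{\beta:\beta_{A^c}=0,\ H(\beta)\le C\}$ lies within distance $R$ of $\beta^*$. By (6), every point of $\mathcal F$ has the signs of $\beta^0$ on $A'$. The penalty on $\mathcal F$ is therefore $u^T\beta$, where $u_j=w_j\operatorname{sign}(\beta_j^0)$ on $A'$ and $u_j=0$ elsewhere.

Let $\bar\beta$ minimize $u^T\beta$ on $\mathcal F$. Then $H(\bar\beta)=C$ and $\nabla_AH(\bar\beta)=-\mu u_A$ for some $\mu>0$. Strong convexity gives $D\le\|\nabla_AH(\bar\beta)\|^2/(4n\omega_0)$, that is, $\mu\|w_A\|\ge2n\omega_0R$. By (7), for $k\notin A$,
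$$|\nabla_kH(\bar\beta)|\le\|\nabla H(\beta^*)\|_\infty+2n\omega_1R<\mu w_k.$$
Every feasible $\beta$ satisfies $\nabla H(\bar\beta)^T(\beta-\bar\beta)\le0$. Consequently
$$\mu\sum_jw_j|\beta_j|\ge\mu u^T\bar\beta+\sum_{k\notin A}\{\mu w_k-|\nabla_kH(\bar\beta)|\}|\beta_k|.$$
Every solution thus lies in $\mathcal F$ and has $A_n=A$. ∎

### A.2 The design

Assume (A1) and (A2) through Section A.5. Put
$$\bar p=p+\log^2n,\qquad h=\bar p/n,\qquad\tau=nh^2,$$
$$\pi_n=\sqrt h+(\log n/\bar p)^{1/4},\qquad\mathcal R_n=\pi_n\tau+\sqrt\tau.$$
Then $\pi_n\to0$, $\tau\le2\rho+o(1)$ and $\sqrt\tau=o(\sqrt p)$. Treating $p\le\log^2n$ and $p>\log^2n$ separately gives
$$\mathcal R_n=o(\sqrt p+\rho),\qquad\text{and}\qquad\mathcal R_n=o(\sqrt p)\ \text{ if }p=o(n^{3/4}). \tag{8}$$

Let $\eta_i=x_i^T\beta^0$, $r_i=y_i-b'(\eta_i)$ and $\lambda_i=\lambda(x_i)$. Write $v_i,c_i,f_i$ for the second, third and fourth derivatives of $b$ at $\eta_i$. Given $X$, these are the corresponding cumulants of $r_i$. By (A1), the derivatives of $b$ of orders two to five are bounded, and the $r_i$ are uniformly sub-Gaussian. Set
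$$J=J(\beta^0),\quad V=\operatorname{diag}(v_i),\quad Z=XJ^{-1}X^T=(z_{ij}),\quad g=X^Tr.$$
Products and powers of $n$-vectors are taken coordinatewise.

The eigenvalues of $\Omega$ are bounded above. They are bounded below because, for unit $u$ and a large fixed $M$,
$$E\{(u^Tx)^21(|\eta|\le M)\}\ge1/K-\{E(u^Tx)^4P(|\eta|>M)\}^{1/2}\ge1/(2K),$$
and $b''$ has a positive minimum on $[-M,M]$. Each moment of $\lambda(x)$ is bounded, so $a$ and $\|m\|$ are bounded.

**Lemma 2.**

*(i) $\|X\|^2\lesssim n$ and $\max_i\|x_i\|^2\lesssim\bar p$ with probability tending to one, and $\max_{i\ne j}|x_i^Tx_j|=O_P(\pi_n^2\bar p)$.*

*(ii) $\|J/n-\Omega\|=O_P(\sqrt h)$. With probability tending to one, $\|J(\beta)-J\|\lesssim p+n\|\beta-\beta^0\|$ for all $\beta$.*

*(iii) $\|Z\|=O_P(1)$. Uniformly in $i\neq j$,*
$$z_{ii}=p\lambda_i/n+O_P(h^{3/2})=O_P(h),\qquad z_{ij}=O_P(\pi_nh),\qquad\textstyle\sum_kz_{ik}^2=O_P(h).$$

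*(iv) $\sum_if_iz_{ii}^2=\rho a+O_P(\sqrt h\,\tau)$ and $\|\sum_ic_iz_{ii}x_i-pm\|=O_P(\sqrt h\,\bar p)$.*

*Proof.* We use the following bound (Vershynin, 2012, Remark 5.40). For $N$ i.i.d. vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, with probability at least $1-2e^{-t}$, the sample second moment matrix differs from its mean in operator norm by $\lesssim\{(p+t)/N\}^{1/2}+(p+t)/N$.

Applied to $\sqrt{v_i}x_i$, this gives the first part of (ii). Apply it also to each set $I$ of $k$ rows, with $t=2k\log(en/k)$. There are at most $(en/k)^k$ such sets. Hence, with probability tending to one,
$$\|X_I\|^2\lesssim p+|I|\log(en/|I|)\quad\text{for all nonempty }I. \tag{9}$$
This gives the first two bounds in (i). Conditioning on $x_j$ and taking a union bound shows that $x_i^Tx_j$ and $x_i^T\Omega^{-1}x_j$ are $O_P(\sqrt{\bar p\log n})$, uniformly in $i\ne j$. This completes (i).

For the rest of (ii), relabel the rows so that $a_i=\min\{1,|x_i^T(\beta-\beta^0)|\}$ is decreasing. Then $a_k\lesssim\|\beta-\beta^0\|\sqrt{n/k}$. For unit $u$, (9) gives
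$$\sum_{i\le k}(x_i^Tu)^2\lesssim p+\sum_{i\le k}\log(en/i).$$
Summation by parts now yields
$$|u^T\{J(\beta)-J\}u|\lesssim\sum_ia_i(x_i^Tu)^2\lesssim p+\sum_ka_k\log(en/k)\lesssim p+n\|\beta-\beta^0\|.$$

By (i) and (ii), $z_{ij}=x_i^T\Omega^{-1}x_j/n+O_P(h^{3/2})$ uniformly in $i,j$. Also $\sum_kz_{ik}^2\le\|Z\|z_{ii}$. This proves (iii).

For (iv), replace $z_{ii}$ by $p\lambda_i/n$ using (iii). Chebyshev's inequality gives $n^{-1}\sum f_i\lambda_i^2=a+O_P(n^{-1/2})$ and $\|n^{-1}\sum c_i\lambda_ix_i-m\|=O_P(\sqrt{p/n})$. ∎

### A.3 Expansion of the two statistics

**Lemma 3.** *Let $\xi=Zr$. Then $\sum_i|\xi_i|^j=O_P(nh^{j/2})$ for each fixed $j\geq1$, and*
$$\|X^T(c\xi^2)-pm\|=O_P(\pi_n\bar p),$$
$$\sum_ic_i\xi_i^3=O_P(\mathcal R_n),\qquad\sum_if_i\xi_i^4=3\rho a+O_P(\mathcal R_n).$$

*Proof.* All moments in this proof are conditional on $X$. Each $\xi_i$ is sub-Gaussian with variance proxy $O_P(h)$, which gives the first claim. The others are trivial for the normal family, so assume that the response is bounded.

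Since $ZVZ=Z$, the moment-cumulant formulas give
$$E\xi_i^2=z_{ii},\qquad E\xi_i^3=\sum_kc_kz_{ik}^3,\qquad E\xi_i^4=3z_{ii}^2+\sum_kf_kz_{ik}^4,$$
$$\operatorname{Cov}(\xi_i^2,\xi_j^2)=2z_{ij}^2+\sum_kf_kz_{ik}^2z_{jk}^2.$$
By Lemma 2(iii),
$$\sum_{i,k}z_{ik}^2=O_P(\bar p),\qquad\sum_{i,k}|z_{ik}|^3=O_P(\pi_n\tau),\qquad\sum_{i,k}z_{ik}^4=O_P(h\tau).$$
It follows that
$$E\Big\|\sum_ic_i(\xi_i^2-z_{ii})x_i\Big\|^2\lesssim\sum_{i,j}|x_i^Tx_j|z_{ij}^2+\|X\|^2\sum_{i,k}z_{ik}^4=O_P(\bar p\tau+\pi_n^2\bar p^2+nh\tau).$$
This is $O_P(\pi_n^2\bar p^2)$, and Lemma 2(iv) gives the vector bound. The same formulas show that the two scalar sums have means $O_P(\pi_n\tau)$ and $3\rho a+O_P(\pi_n\tau)$.

For their variances, consider $U=\sum_ie_i\xi_i^j$, where $(e,j)$ is $(c,3)$ or $(f,4)$. Changing $r_k$ by a bounded amount $\Delta$ changes $U$ by
$$\sum_{s=1}^j\binom js\Delta^s\,\{Z^{(s)}(e\xi^{j-s})\}_k,\qquad Z^{(s)}=(z_{ik}^s).$$
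We have $\|Z^{(s)}\|=O_P(h^{s-1})$: for $s\ge2$, bound the norm by the largest absolute row sum. The Efron–Stein inequality gives
$$\operatorname{Var}U\lesssim\sum_{s=1}^j\|Z^{(s)}\|^2E\|\xi^{j-s}\|^2=O_P(nh^{j-1})=O_P(\tau).\qquad∎$$

Define $S=g^TJ^{-1}g$, $S_A=g_A^T(J_{AA})^{-1}g_A$ and $\theta=-p\,\Omega^{-1}m/(2n)$. For either region, put $G=-\nabla H(\beta^0)/2$.

**Lemma 4.**

*(i) The MLE exists with probability tending to one, and $\|\hat\beta-\beta^0-J^{-1}g-\theta\|=O_P(\pi_nh)$.*

*(ii) $H_L(\beta^0)=S+\rho(d-a)/4+O_P(\mathcal R_n)$ and $H_W(\beta^0)=S+\rho(2a-d)/4+O_P(\mathcal R_n)$.*

*(iii) For $H_L$, $G=g$. For $H_W$, $\|G-g-pm/2\|=O_P(\pi_n\bar p)$.*

*(iv) If $qp=o(n)$, then $\|\beta^*-\beta^0\|=O_P(\|G_A\|/n)$ and*
$$T=S-S_A+\kappa\rho+O_P(\mathcal R_n)+o_P(\sqrt p).$$

*Proof.* (i) Put $\beta^\sharp=\beta^0+J^{-1}g+\theta$ and $t=X(\beta^\sharp-\beta^0)=\xi+X\theta$. Since $E(S\mid X)=p$, we have $\|\beta^\sharp-\beta^0\|=O_P(\sqrt h)$. The vector $\theta$ is deterministic with norm $O(h)$, so $\sum_i|x_i^T\theta|^j=O_P(nh^j)$. Lemma 3 and Hölder's inequality give $\sum_i|t_i|^j=O_P(nh^{j/2})$ and
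$$\|X^T(ct^2)-pm\|=O_P(\pi_n\bar p), \tag{10}$$
$$\sum_ic_it_i^3=-\tfrac32\rho d+O_P(\mathcal R_n),\qquad\sum_if_it_i^4=3\rho a+O_P(\mathcal R_n). \tag{11}$$
The main term of the cubic sum comes from $3\theta^TX^T(c\xi^2)$. The remaining terms involving $X\theta$ in (11) are $O_P(nh^{5/2})$.

Taylor's theorem gives
$$\nabla\ell(\beta^\sharp)=-J\theta-\tfrac12X^T(ct^2)+X^T\zeta,\qquad|\zeta_i|\lesssim|t_i|^3.$$
Here $\|J\theta+pm/2\|$ and $\|X^T\zeta\|$ are $O_P(\sqrt h\,\bar p)$. By (10), $\|\nabla\ell(\beta^\sharp)\|=O_P(\pi_n\bar p)$.

By Lemma 2(ii), with probability tending to one, the concave function $\ell$ has curvature $\gtrsim n$ on a fixed ball about $\beta^0$. Its maximizer therefore exists and lies within $O_P(\pi_nh)$ of $\beta^\sharp$. Moreover,
$$\ell(\hat\beta)-\ell(\beta^\sharp)=O_P(\pi_n^2\tau),\qquad\|e\|=O_P(\pi_n\sqrt\tau),\quad\text{where }e=X(\hat\beta-\beta^\sharp). \tag{12}$$

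(ii) A second Taylor expansion gives
$$2\{\ell(\beta^\sharp)-\ell(\beta^0)\}=S-\theta^TJ\theta-\tfrac13\sum_ic_it_i^3-\tfrac1{12}\sum_if_it_i^4+O_P(nh^{5/2}).$$
Since $\theta^TJ\theta=\rho d/4+O_P(\sqrt h\,\tau)$, the formula for $H_L$ follows from (11) and (12).

The score equation for $\hat\beta$ gives the identity
$$H_W(\beta^0)-H_L(\beta^0)=\sum_i\psi_i(t_i+e_i),\qquad\psi_i(u)=u^2b''(\eta_i+u)-2\int_0^usb''(\eta_i+s)\,ds.$$
We have $\psi_i'(u)=u^2b'''(\eta_i+u)$ and $|\psi_i(u)|\lesssim u^2$. Using the derivative when $|e_i|\le1$ and the second bound otherwise,
$$|\psi_i(t_i+e_i)-\psi_i(t_i)|\lesssim|e_i|t_i^2+e_i^2.$$
These errors sum to $O_P(\pi_n\tau)$, by (12) and Cauchy–Schwarz. Also $\psi_i(u)=c_iu^3/3+f_iu^4/4+O(|u|^5)$. By (11),
$$H_W(\beta^0)-H_L(\beta^0)=\rho(3a/4-d/2)+O_P(\mathcal R_n),$$
which gives the formula for $H_W$.

(iii) The claim for $H_L$ is immediate. For $H_W$, the score equation gives
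$$G-g=\sum_i\phi_i(t_i+e_i)x_i,\qquad\phi_i(u)=ub''(\eta_i+u)-b'(\eta_i+u)+b'(\eta_i).$$
Now $\phi_i'(u)=ub'''(\eta_i+u)$ and $|\phi_i(u)|\lesssim|u|$. Using the derivative when $|t_i|,|e_i|\le1$ and the second bound otherwise,
$$|\phi_i(t_i+e_i)-\phi_i(t_i)|\lesssim|e_i|+|t_i|^3.$$
Since $\phi_i(u)=c_iu^2/2+O(|u|^3)$, the claim follows from (10) and (12).

(iv) We have $\|g_A\|^2=O_P(nq)$, so $\|G_A\|^2=O_P\{n(q+\tau)\}$ for both regions. Local strong convexity gives $\|\beta^*-\beta^0\|=O_P(\|G_A\|/n)=O_P(\sqrt h)$. On balls of radius $O_P(\sqrt h)$ about $\beta^0$, Lemma 2(ii) gives $\|\nabla^2H-2J\|=O_P(n\sqrt h)$. Hence
$$H(\beta^0)-T=G_A^T(J_{AA})^{-1}G_A+O_P\{\sqrt h(q+\tau)\}.$$
For $H_L$, the quadratic form is $S_A$. For $H_W$, by (iii), it is
$$S_A+\rho d_A/4+p\,m_A^T(J_{AA})^{-1}g_A+O_P\big\{\pi_n\sqrt{\tau(q+\tau)}\big\}.$$
The third term has conditional mean zero and variance $O_P(\rho)$. Finally, $qp=o(n)$ implies $q\sqrt h+\sqrt{q\tau}=o(\sqrt p)$. Combining these facts with (ii) proves (iv). ∎

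**Lemma 5.** *Let $(Q,k)$ be $(S,p)$ or $(S-S_A,p-q)$. Then $\sup_t|P(Q\le t)-\Psi_k(t)|\to0$.*

*Proof.* Write $Q=r^TMr$, where $0\preceq M\preceq Z$ and $V^{1/2}MV^{1/2}$ is an orthogonal projection of rank $k$. By Lemma 2(iii), $M_{ii}$ and $\sum_jM_{ij}^2$ are uniformly $O_P(h)$. Also $\operatorname{tr}M$ and $\sum_{i,j}M_{ij}^2$ are $O_P(k)$.

Condition on $X$. The diagonal part of $Q$ has mean $k$ and variance $O_P(hk)$, so it is $k+o_P(\sqrt k)$. The same is true when the $r_i$ are replaced by independent $N(0,v_i)$ variables, in which case $Q$ is exactly $\chi^2_k$.

The off-diagonal part, divided by $\sqrt k$, is affine in each $r_i$. Make the replacements one at a time, as in Lindeberg's method. The first two moments match, so the expectation of a test function with bounded third derivative changes by
$$\lesssim k^{-3/2}\sum_i\Big(\sum_jM_{ij}^2\Big)^{3/2}=O_P(\sqrt{h/k}).$$
The fourth chi-square fact converts this into uniform convergence of distribution functions. ∎

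### A.4 Proof of Theorem 1

By Cauchy–Schwarz, $(q-1)^2\le K^2\sum_{A'}(\beta_j^0)^{-2}$. Thus (A3) implies $qp=o(n)$, and Lemma 4(iv) applies. Put $k=p-q$, and let
$$s_n=\sqrt p+q\ \text{ for }H_L,\qquad s_n=\sqrt p+q+\rho\ \text{ for }H_W.$$

**Step 1: reduction to $T$.** We show that, for any possibly random $C\le\chi^2_{p,\alpha_n}+O_P(\rho)$ and any $\delta>0$,
$$P(A_n\ne A,\ C-T\ge\delta s_n)\to0. \tag{13}$$
We may assume $q\ge2$ and apply Lemma 1. Its Hessian bounds hold with fixed constants, with probability tending to one, by Lemma 2.

Lemmas 4 and 5 give
$$C-T\le2\sqrt{p\nu_n}+2\nu_n+O_P(q+\sqrt p+\rho),\qquad\|\beta^*-\beta^0\|^2=O_P\{(q+\tau)/n\}.$$
By (A3), the left side of (6) is $o_P(\beta_{\min})$. Since $\beta_{\min}\le K$, condition (6) holds with probability tending to one.

Conditional sub-Gaussianity gives $\|g\|_\infty=O_P(\sqrt{n\log p})$ and $\|J^{-1}g\|_\infty=O_P(\sqrt{\log p/n})$. By Lemma 4(i),
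$$\|\hat\beta-\beta^0\|_\infty=O_P\big\{\sqrt{(\log p+\rho)/n}\big\}=o_P(\beta_{\min}).$$
Hence $\|w_A\|^2=\{1+o_P(1)\}\sum_{A'}(\beta_j^0)^{-2}$, and (A3) yields
$$\|w_A\|\max_{j\notin A}|\hat\beta_j|=o_P(1).$$
Lemma 4(iii) and (iv) also give
$$\|\nabla H(\beta^*)\|_\infty\le2\|G\|_\infty+O_P(\|G_A\|)=O_P(\sqrt{ns_n}).$$
On the event $C-T\ge\delta s_n$, we have $nR\gtrsim\sqrt{\delta ns_n}$. So (7) holds on this event, apart from a set of vanishing probability. This proves (13).

**Step 2: continuity.** It suffices to prove the theorem along subsequences on which $q/\sqrt p$ has a limit in $[0,\infty]$. Along such a subsequence, if $t_n\ge p-O(\sqrt p+\rho)$, then
$$\lim_{\delta'\downarrow0}\limsup_n\Big[\Psi_k\{t_n+\delta'(\sqrt p+q)\}-\Psi_k\{t_n-\delta'(\sqrt p+q)\}\Big]=0. \tag{14}$$
If the limit of $q/\sqrt p$ is finite, then $\sqrt p+q=O(\sqrt k)$ and the fourth chi-square fact applies. If it is infinite, then $\rho=o(p/q)=o(q)$. For small $\delta'$, both arguments in (14) then eventually exceed $k+q/2$, and both terms tend to one.

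**Step 3: the bounds.** Fix $0<\delta'<\delta/2$. By Lemma 4(iv) and (8), with probability tending to one,
$$|T-(S-S_A)-\kappa\rho|\le\delta'(\sqrt p+\rho).$$
Since $A_n=A$ implies $T\le C$, Lemma 5 gives
$$P(A_n=A)\le\Psi_k\{\chi^2_{p,\alpha_n}-(\kappa-\delta)\rho+\delta'\sqrt p\}+o(1).$$
By (13) with $\delta'$ in place of $\delta$,
$$P(A_n=A)\ge\Psi_k\{\chi^2_{p,\alpha_n}-(\kappa+\delta)\rho-2\delta'(\sqrt p+q)\}-o(1).$$
As $\alpha_n\le1/2$, we have $\chi^2_{p,\alpha_n}\ge p-O(\sqrt p)$. Letting $\delta'\downarrow0$ and using (14) proves (5).

**Step 4: the consequences.** In (a), $\chi^2_{p,\alpha_n}-p\gtrsim\sqrt{p\nu_n}\gg\sqrt p+\rho$, so the lower bound in (5) tends to one.

In (b), $\rho=O(\sqrt p)$, so (14) allows $\delta\downarrow0$ in (5). Sufficiency of $\alpha_n\to0$ follows from (a). If $q=O(\sqrt p)$ and $\alpha_n$ stays away from zero along a subsequence, then $\chi^2_{p,\alpha_n}-\kappa\rho\le k+O(\sqrt k)$ there. By the second chi-square fact, the selection probability stays away from one.

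In (c), $q=o(n/p)=o(\sqrt p)$ and $\sqrt p=o(\rho)$, so $\chi_k^2=p+o_P(\rho)$. The claim for negative $\kappa$ follows from (5). For positive $\kappa$, we have $\nu_n^*\to\infty$ and $\nu_n^*=o(p)$. For fixed $u>0$, the quantile at level $\exp(-u\nu_n^*)$ is therefore $p+\{\sqrt u+o(1)\}\kappa\rho$. Monotonicity of quantiles and (5) finish the proof. ∎

### A.5 Proofs of Proposition 1 and Theorem 5

*Proof of Proposition 1.* Let $u=(0,\beta_2^0,\dots,\beta_p^0)^T$. With probability tending to one, $\nabla^2H\preceq2K_1nI$ everywhere, for a constant $K_1$. Lemma 4(iii) gives $|G^Tu|=O_P\{(\sqrt n+\bar p)\|u\|\}$, and hence $2|G^Tu|\le n\|u\|^2+O_P(1+\tau)$. By Lemmas 4(ii) and 5,
$$H(\beta^0-u)\le p+O_P(\sqrt p+\rho)+(K_1+1)n\|u\|^2.$$
On the other hand, $\chi^2_{p,\alpha_n}-p\gtrsim\sqrt{p\nu_n}+\nu_n\gg\sqrt p+\rho$. For small $c_0$, the point $\beta^0-u$ is thus feasible with probability tending to one. Its penalty is zero, so every solution has $A_n=\{1\}$. ∎

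*Proof of Theorem 5.* Lemmas 2 and 4 give $\|J(\hat\beta)/n-\Omega\|=O_P(\sqrt h)$, so $\max_i|\hat z_i-z_{ii}|=O_P(h^{3/2})$. The functions $b'''$ and $b^{(4)}$ are Lipschitz, and $\|X(\hat\beta-\beta^0)\|=O_P(\sqrt{nh})$. By Lemma 2(iv) and Cauchy–Schwarz,
$$\|\hat u-pm\|=O_P(\sqrt h\,\bar p),\qquad\sum_ib^{(4)}(x_i^T\hat\beta)\hat z_i^2=\rho a+O_P(\sqrt h\,\tau).$$
Thus $\hat B=\kappa_L\rho+O_P(\mathcal R_n)$. Lemma 4 now gives
$$C-H_L(\beta^0)=\chi^2_{p,\alpha_n}-S+\gamma\rho+O_P(\mathcal R_n),$$
$$C-T=\chi^2_{p,\alpha_n}-(S-S_A)+\gamma\rho+O_P(\mathcal R_n)+o_P(\sqrt p).$$
By (8), the quantity $\gamma\rho+O_P(\mathcal R_n)$ is $o_P(\sqrt p)$ in case (a), and is at least $-o_P(\sqrt p)$ in case (b).

The coverage statements follow from Lemma 5. The selection statements follow from Lemma 5, (13) with $s_n=\sqrt p+q$, and (14), together with $\Psi_{p-q}(\chi^2_{p,\alpha_n})\ge1-\alpha_n$. ∎

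### A.6 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The fourth moment assumption gives $\operatorname{Var}(\varepsilon^T\Pi\varepsilon)\lesssim\operatorname{tr}\Pi$ for orthogonal projections $\Pi$, and $E(u^T\varepsilon)^4\lesssim\|u\|^4$ for vectors $u$. Let $\Pi_A$ project onto the columns of $X_A$. The point $\beta^*$ is the least squares fit on $A$, and $\nabla H(\beta^*)=-2X^T(I-\Pi_A)\varepsilon/s^2$. Chebyshev's inequality and union bounds give
$$s^2=\operatorname{Var}(\varepsilon_1)+O_P(n^{-1/2}),\qquad T=p-q+O_P(\sqrt p),\qquad\|\beta^*-\beta^0\|=O_P(\sqrt{q/n}),$$
$$\|\hat\beta-\beta^0\|_\infty=O_P(p^{1/4}n^{-1/2}),\qquad\|\nabla H(\beta^*)\|_\infty=O_P(p^{1/4}n^{1/2}).$$

For each fixed $M>0$,
$$P(pF_{p,n-p}>p+M\sqrt p)\ge\tfrac12P(\chi_p^2>p+M\sqrt p),$$
which is bounded away from zero. Hence $\alpha_n\to0$ implies $(C-p)/\sqrt p\to\infty$. Applying the Laurent–Massart bounds to the numerator and denominator of the $F$ ratio, with $\nu_n=o(n)$ and $n-p\ge n/K$, gives $C-p\lesssim\sqrt{p\nu_n}+\nu_n$.

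Therefore $D\ge\sqrt p$ with probability tending to one, which settles the case $q=1$. For $q\ge2$, the signal conditions give $D=o_P(n\beta_{\min}^2)$, $\|\beta^*-\beta^0\|=o_P(\beta_{\min})$ and $\|w_A\|\max_{j\notin A}|\hat\beta_j|=o_P(1)$. Lemma 1 applies with $\delta_0=\infty$. ∎

*Proof of Theorem 3.* The local quadratic approximation gives $T\to_d\chi^2_{p-q}$, $\|\beta^*-\beta^0\|=O_P(n^{-1/2})$ and $\|\nabla H(\beta^*)\|=O_P(\sqrt n)$. Also $\|w_A\|=O_P(1)$ and $\max_{j\notin A}|\hat\beta_j|=O_P(n^{-1/2})$. Apply Lemma 1 with $\delta_0=\{(1+C_n)/n\}^{1/4}$ on the event $C_n-T\ge\delta$. For every $\delta>0$, this yields
$$P(T\le C_n-\delta)-o(1)\le P(A_n=A)\le P(T\le C_n).$$
Uniform continuity of $\Psi_{p-q}$ completes the proof. ∎

### A.7 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Change coordinates linearly to $(1,N_1,\dots,N_{p-1})$, where the $N_j$ are independent standard normal and $\eta=E\eta+\sigma_\eta N_1$. Put $\bar v=Eb''(\eta)$. In these coordinates, $\Omega$ consists of a $2\times2$ block with bounded inverse and the block $\bar vI_{p-2}$. Hence $\lambda(x)\to1/\bar v$ in $L^2$, up to the dependence of $\bar v$ on $n$; that is, $E\{\lambda(x)-1/\bar v\}^2\to0$. In particular,
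$$a=Eb^{(4)}(\eta)/\bar v^2+o(1).$$

The number $d$ is the supremum of
$$E\{2b'''(\eta)\lambda(x)u(x)-b''(\eta)u(x)^2\}$$
over linear functions $u$ of $x$. The number $d_A$ is the same supremum over linear functions of $x_A$. Replacing $\lambda(x)$ by $1/\bar v$ changes each by $o(1)$.

After this replacement, the maximizer lies in the span of $1$ and $\eta$, both of which are linear in $x_A$. So $d_A=d+o(1)$, and $\kappa_W=-2\kappa_L+o(1)$. Restricting to constant $u$ gives
$$4\kappa_L\ge\frac{\{Eb'''(\eta)\}^2-\bar v\,Eb^{(4)}(\eta)}{\bar v^3}-o(1), \tag{15}$$
with equality up to $o(1)$ when $\sigma_\eta=0$.

Let $U=-\log b''$, so that $U''=2b''\le1/2$. Let $\tilde E$ denote expectation under the law of $\eta$ reweighted by $b''(\eta)/\bar v$. The fraction in (15) equals $\{\tilde EU''-\widetilde{\operatorname{Var}}(U')\}/\bar v$. When $\sigma_\eta=0$ this is 2, which gives $\kappa_L\to1/2$.

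For $\sigma_\eta>0$, we use the inequality of Brascamp and Lieb (1976). It states that $\operatorname{Var}(\varphi)\le E(\varphi'^2/\Lambda'')$ under a density proportional to $e^{-\Lambda}$ with $\Lambda''>0$. Here $\Lambda''=U''+\sigma_\eta^{-2}$ and $\varphi=U'$. Therefore
$$\tilde EU''-\widetilde{\operatorname{Var}}(U')\ge\tilde E\frac{U''}{1+\sigma_\eta^2U''}\ge\frac{2\tilde Eb''}{1+\sigma_\eta^2/2}\ge\frac{4\bar v}{2+\sigma_\eta^2}.$$
The last step uses $\tilde Eb''=E(b''^2)/\bar v\ge\bar v$. Substitution in (15) proves the lower bound. ∎

*Proof of Corollary 1.* Under (1), condition (A3) holds for large $n$. Pass to subsequences along which $p/n^{2/3}$ is bounded or tends to infinity.

In the bounded case, Theorem 1(a) applies to both regions. In the other case, $\sigma_\eta^2$ is bounded by (A2), so Theorem 4 gives $\limsup\kappa_W<0<\liminf\kappa_L$. By Theorem 1(c), the Wald-based region is consistent. For the likelihood-based region, $P(A_n=A)\to0$ along the subsequence whenever $\nu_n\to\infty$ slowly enough that $\nu_n=o(p^3/n^2)$ there. Such levels can be chosen to satisfy (1). ∎
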